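# The minimax rate of line search for symmetric functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the best worst-case rate at which a deterministic algorithm can locate the minimiser of a uniextremal function that is symmetric about this point. Let $\rho\simeq2.29936$ be the positive root of $t^4-t^3-6t-2=0$. After $N$ evaluations on an interval of length $L_0$, the minimax length of the uncertainty interval lies between $L_0\rho^{-N}$ and $2.644\,L_0\rho^{-N}$. The optimal reduction rate is thus $1/\rho\simeq0.43490$, which is better than halving. It is attained by a four-state algorithm that compares each new value with at most two earlier ones, and it cannot be improved by using all the observed numerical values. A safeguarded version has at least the asymptotic speed of Golden-Section search on every uniextremal function, and attains the rate $1/\rho$ on every locally symmetric one. No deterministic algorithm based on comparisons alone can guarantee a better asymptotic rate, even on parabolas.

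**Abbreviated title**—Minimax line search for symmetric functions

**Key words**—Golden Section, Fibonacci, line search, minimax, ranking, local symmetry

**AMS subject classification**—65K05, 68Q25, 90C56

## 1 Introduction

Let $f$ be *uniextremal* on $[A,B]$, that is, strictly decreasing on $[A,x^*]$ and strictly increasing on $[x^*,B]$ for some unknown $x^*$. A line-search algorithm evaluates $f$ at sequentially chosen points. After $N$ evaluations it reports a closed interval containing $x^*$, whose length we denote by $L_N$, with $L_0=B-A$. All algorithms in this paper are deterministic. An algorithm is *ordinal* if it uses only the order of the observed values.

Kiefer [3, 4] solved the minimax problem for uniextremal functions. The optimal length is of order $\lambda^N$, where $\lambda=(\sqrt5-1)/2\simeq0.61803$, and this order is attained by the Fibonacci and Golden-Section (GS) algorithms. Witzgall [8] studied the corresponding problem under a convexity assumption.

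A smooth function with a non-degenerate minimum has a further property, which can be detected by comparisons alone. We call $f$ *symmetric* if
$$f(x)=\varphi(|x-x^*|),\qquad \varphi\ \text{strictly increasing}.$$
We call a uniextremal function *locally symmetric* if, for every $\eta>0$, there is a neighbourhood of $x^*$ in which
$$(1+\eta)|x-x^*|<|y-x^*|\ \Longrightarrow\ f(x)<f(y). \tag{1}$$
This holds whenever $f(x)-f(x^*)\sim c|x-x^*|^\beta$ with $c,\beta>0$.

Pronzato, Wynn and Zhigljavsky showed that symmetry allows one to improve on GS; see [5, 9] and the monograph [6]. They work with second-order algorithms, in which each new point is compared with a single retained point. In that class the ergodic rate cannot be better than $1/2$, and an algorithm with this ergodic rate is constructed in [9]. For the worst case over symmetric functions, the algorithm GS4 of [5] gives
$$\lim_{N\to\infty}\frac1N\log\max_{x^*}L_N\simeq-0.51773,$$
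and [5] gives $-\log2$ as a lower bound for the class.

The purpose of this paper is to find the optimal worst-case rate without restricting the form of the algorithm. The answer is
$$-\log\rho\simeq-0.83263,\qquad\text{where}\quad \rho^4-\rho^3-6\rho-2=0,\quad\rho>0. \tag{2}$$
A second comparison, which costs no additional evaluation, is therefore enough to pass the value $-\log2$. Further comparisons do not improve the rate.

For symmetric $f$, comparing $f(x)$ with $f(y)$ reveals on which side of $(x+y)/2$ the minimiser lies. This observation underlies [5] and the "hotter or colder" game [1]. The $n$th evaluation creates $n-1$ such midpoints, so it can have many outcomes. Lower bounds obtained by counting outcomes, as in [7], therefore do not yield (2). The main difficulty is that an algorithm may build clusters of nearby points and use them much later to divide the uncertainty interval into many parts at once. We introduce a potential that accounts for clusters at all scales.

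### 1.1 Outline of the paper

Section 2 describes the four-state ranking algorithm, called R4. Section 3 constructs the potential and shows that an adversary can keep its decrease per evaluation at or below $\log\rho$. Section 4 deduces the minimax theorem for finite $N$. Section 5.1 treats functions that are only locally symmetric, with reported intervals that remain valid for all uniextremal functions. Section 5.2 shows that the resulting rate is optimal among ordinal algorithms. Section 6 compares the rates.

## 2 The R4 algorithm

Define
$$C=\frac2{\rho-1},\qquad X=\frac{\rho}{\rho-1},\qquad V=\frac{\rho^2}2,\qquad G=\frac{1+C}{\rho},$$
so that
$$\rho\simeq2.299362,\quad C\simeq1.539218,\quad X\simeq1.769609,\quad V\simeq2.643532,\quad G\simeq1.104314 .$$
These constants satisfy
$$\rho C=2+C=2X,\qquad \rho X=\rho+X,\qquad \rho V=3+2C,\qquad V=G+C. \tag{3}$$
Each of the last two identities is equivalent to the equation in (2).

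As in GS and GS4, only finitely many configurations occur up to similarity. After $n$ evaluations we measure lengths in the unit $u=L_0\rho^{-n}$, and we write $u'=u/\rho$ for the next unit. The states are listed in Table 1. There $s=\pm1$, and $\langle x,y\rangle$ denotes the closed interval with endpoints $x$ and $y$.

| State | Retained points | Current interval | Length |
|---|---|---|---|
| $S_1$ | none | centred at a point $z$ | $u$ |
| $S_2$ | $z-Gu'$ | centred at $z$ | $\rho u$ |
| $S_3$ | $E$ and $F=E-2sg$, with $g=Gu$ | $\langle E-sg,\ E+sCu\rangle$ | $Vu$ |
| $S_4$ | $E$ and $F=E-2sg$, with $g=u$ | $\langle E-sg,\ E+sCu\rangle$ | $(1+C)u$ |

Table 1: The states of R4. In $S_3$ and $S_4$, $f(E)\le f(F)$.

The algorithm starts in $S_1$ with the interval $[A,B]$. Each step uses one evaluation, after which $u$ is replaced by $u'$.

**Step (i), in state $S_1$:** Evaluate $f$ at $z-Gu/\rho^2$. Keep the interval and go to $S_2$.

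**Step (ii), in state $S_2$:** Evaluate $f$ at $z+Gu'$. Name the two points $z\pm Gu'$ so that $f(E)\le f(F)$. Keep the half of the interval that contains $E$, and go to $S_3$.

**Step (iii), in state $S_3$ or $S_4$:** Evaluate $f$ at $Z=E+2su'$.

- (a) If $f(Z)<f(E)$, replace $(F,E)$ by $(E,Z)$ and go to $S_4$.
- (b) If $f(E)\le f(Z)<f(F)$, replace $F$ by $Z$ and $s$ by $-s$, and go to $S_4$.
- (c) If $f(Z)\ge f(F)$, go to $S_1$ with the interval $\langle E-sg,\ E-sg+su'\rangle$.

The following lemma allows small errors in the comparisons, for use in Section 5.1. A symmetric function satisfies its hypothesis with $\varepsilon=0$.

**Lemma 1** *Start R4 on an interval $I$ containing $x^*$. Suppose that, for some $\varepsilon\ge0$ and all $x<y$ in $I$,*
$$x^*>\tfrac{x+y}2+\varepsilon\ \Rightarrow\ f(x)>f(y),\qquad x^*<\tfrac{x+y}2-\varepsilon\ \Rightarrow\ f(x)<f(y). \tag{4}$$
*Then all test points lie in $I$. After $n$ evaluations the current interval is contained in $I$, has length at most $V\rho^{-n}|I|$, and is within distance $\varepsilon$ of $x^*$.*

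Proof.

Step (ii) produces an interval of length $\rho u/2=Vu'=(G+C)u'$, as state $S_3$ requires. Its new endpoint is the midpoint of the two points compared, so (4) applies.

In Step (iii), take $s=1$. The midpoints of $Z$ with $F$ and with $E$ are $E-g+u'$ and $E+u'$. By (4) and induction, in cases (a), (b) and (c) the point $x^*$ is within distance $\varepsilon$ of, respectively,
$$[E+u',\ E+Cu],\qquad [E-g+u',\ E+u'],\qquad [E-g,\ E-g+u'].$$
The first interval equals $[Z-u',Z+Cu']$, by (3). The second is contained in the new interval $[E-Cu',E+u']$, because $g\le Gu=(1+C)u'$. This new interval lies in the old one, because $Cu'<u\le g$. The third is the interval prescribed in (c).

Every test point lies in the current interval, and every length in Table 1 is at most $Vu$. ■

## 3 Positions and renormalisation

### 3.1 Positions

Let $P$ be a finite set of at least two real numbers. A *gap* of $P$ is **half** the distance between two consecutive points. Gaps are counted with multiplicity.

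A *position* is a pair $(P,J)$, where $J=(l,r)$ is a non-empty bounded open interval containing no midpoint of two distinct points of $P$. The order of the points of $P$ by distance from $x$ is then strict, and is the same for all $x\in J$. Let $E$ be the nearest, or *best*, point and let $F$ be the second best. They are consecutive in $P$.

Put $L=r-l$, and call $g=|E-F|/2$ the *leading gap*. Define
$$(p,q)=\begin{cases}(E-l,\ r-E)&\text{if }F<E,\\ (r-E,\ E-l)&\text{if }F>E.\end{cases}$$
Then $L=p+q$ and $p\le g$. One of $p,q$ may be negative.

The position is *anchored* if $p=g$, that is, if $(E+F)/2$ is an endpoint of $J$. Its *rear gap* is the gap at $F$ on the side away from $E$, taken to be infinite if there is no point on that side. The position is *$w$-regular* if it is anchored and its rear gap is at least $w$.

Now add a point $Z\notin P$, and put $P'=P\cup\{Z\}$. The midpoints $(Z+y)/2$, $y\in P$, that lie in $J$ are called *cuts*. They divide $J$ into open *pieces* $J_i$, and the positions $(P',J_i)$ are the *successors* of $(P,J)$. A piece between two cuts is *inner*. Its length is a gap of $P$, and different inner pieces correspond to different pairs of consecutive points.

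### 3.2 Admissible scales

For $w>0$, call a position *$w$-admissible* if either $L\le w$ or the following three conditions all hold:

- **(A1)** $p\le Xw$ and $q\le Xw$; equivalently, $J\subset[E-Xw,E+Xw]$.
- **(A2)** $L\le\rho w$ or $g\le\rho w/2$.
- **(A3)** If the position is $w$-regular, then $L\le Vw$ and $q\le\max\{Cw,\ Xw-0.3g\}$.

The scale $w$ plays the role of the unit $u$ in Table 1. A $w$-admissible position is $w'$-admissible for every $w'\ge w$.

Set
$$\kappa=\log(\rho/C)\simeq0.401357,\qquad \sigma(t)=\rho\,e^{-\kappa(1-t)_+},$$
where $t_+=\max\{t,0\}$. Note that $\rho\kappa<1$. Convexity gives, for $0\le t\le1$,
$$\sigma(t)\ge C(1+\kappa t),\qquad \sigma(t)\ge\rho-\rho\kappa(1-t)\ge\rho-(1-t). \tag{5}$$
We shall also use
$$2t+X\le X\sigma(t),\qquad 2t+1+X\le\rho\,\sigma(t),\qquad 0\le t\le\rho/2. \tag{6}$$
For $t\ge1$ these follow from $\rho+X=\rho X$ and $\rho+1+X<\rho^2$. For $t\le1$, replace $\sigma(t)$ by $\rho-(1-t)$ and check the resulting linear inequalities at $t=0$ and $t=1$.

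**Lemma 2** *A 1-admissible position has the following properties.*

1. *$L\le X+\rho/2-(1-g)_+$.*
2. *If $g\le X$, then $g+L\le X\sigma(g)$.*
3. *If it is 1-regular, then $L\le\rho\,\sigma(g)/2$.*
4. *If it is 1-regular and $g\le1$, then $g+L\le C\sigma(g)$ and $g+2L\le V\sigma(g)$.*

Proof.

We always have $L\le g+X$, and $L\le\rho$ when $g>\rho/2$. This gives part 1. Part 2 follows from (6) when $g\le\rho/2$, and from $X+\rho=\rho X$ otherwise.

Suppose that the position is 1-regular. If $g\ge1$, part 3 reads $L\le V$, which holds. If $g\le1$, then
$$L\le\max\{g+C,\ X+0.7g\}. \tag{7}$$
By (5),
$$\rho\sigma(g)/2\ge X+X\kappa g\ge X+0.7g,\qquad \rho\sigma(g)/2\ge V-V\kappa(1-g)\ge1.58+g\ge C+g.$$
This proves part 3.

Finally, (7) implies $L\le1+C-0.75(1-g)$. Hence, by (3),
$$g+L\le\rho C-1.75(1-g),\qquad g+2L\le\rho V-2.5(1-g).$$
Since $\rho C\kappa<1.43$ and $\rho V\kappa<2.44$, part 4 follows from (5). ■

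### 3.3 Accounting for clusters

Small gaps can be used to make several cuts with one evaluation. We discount the scale accordingly, by setting
$$\Omega(P,w)=\sum_{\delta\text{ gap of }P}\Big(1-\frac\delta w\Big)_+,\qquad H(P,w)=\log w-\kappa\,\Omega(P,w).$$
Note that $H(tP,tw)=H(P,w)+\log t$ for $t>0$.

Let $P'=P\cup\{Z\}$. Let $\delta_-$ and $\delta_+$ be the gaps of $P'$ to the left and right of $Z$, a missing gap being infinite. Put
$$\Delta=\Omega(P',1)-\Omega(P,1)=(1-\delta_-)_++(1-\delta_+)_+-(1-\delta_--\delta_+)_+ .$$
Then
$$0\le\Delta\le\min\{1,\ (1-\delta_-)_++(1-\delta_+)_+\}. \tag{8}$$
Let $S$ be the sum of those gaps of $P$ that are at most 1, and let $\ell_0=\rho e^{-\kappa\Delta}$. Let $\ell$ be the largest number such that
$$H(P,\ell)\le H(P',1)+\log\rho. \tag{9}$$
It exists because $H(P,t)$ is continuous in $t$ and $H(P,t)-\log t$ is bounded.

**Lemma 3** *The number $\ell$ satisfies the following bounds.*

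1. *$\ell\ge\ell_0\ge\max\{C,\rho-\Delta\}$. Moreover, $C\ell\ge X+1-\Delta$ and $\rho\ell\ge2X+1-\Delta$.*
2. *$\ell\ge\ell_0+\kappa(\ell_0-1)S+\kappa\sum_{\delta>1}(\ell_0-\delta)_+$, where the sum is over gaps of $P$.*
3. *If $\Delta=0$, then $\ell\ge2+S$, and hence $C\ell\ge X+1+S$.*
4. *If $\Delta=0$ and $P$ has a gap in $(1,X]$, then $\ell\ge2.6$.*

Proof.

Put $c(t)=\Omega(P,t)-\Omega(P,1)$. For $t\ge1$,
$$c(t)=S(1-1/t)+\sum_{\delta>1}(1-\delta/t)_+ ,$$
which is non-negative and non-decreasing. By (9),
$$t\le\ell_0e^{\kappa c(t)}\ \Longrightarrow\ t\le\ell. \tag{10}$$

Taking $t=\ell_0$ gives $\ell\ge\ell_0$. Since $\ell_0=\sigma(1-\Delta)$, (5) yields $\ell_0\ge\max\{C,\rho-\Delta\}$, as well as
$$C\ell_0\ge2X-C\Delta\ge X+1-\Delta,\qquad \rho\ell_0\ge2X\big(1+\kappa(1-\Delta)\big)\ge2X+1-\Delta .$$

Taking $t=\ell_0e^{\kappa c(\ell_0)}$ in (10) gives $\ell\ge\ell_0(1+\kappa c(\ell_0))$, which is part 2.

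For part 3, take $t=2+S$, so that $c(t)\ge t-3+2/t$. It suffices to show that
$$\kappa(t-3+2/t)-\log(t/\rho)\ge0\qquad(t>0).$$
The derivative of the left side has the sign of $\kappa t^2-t-2\kappa$. The minimum is therefore at
$$t=\frac{1+\sqrt{1+8\kappa^2}}{2\kappa}\simeq3.13043.$$
At this point $\kappa(t-3+2/t)>0.3087$ and $\log(t/\rho)<0.3086$. The last assertion of part 3 follows from $2C>X+1$.

For part 4, use (10) and $\rho\,e^{\kappa(1-X/2.6)}>2.61$. ■

### 3.4 The effect of one evaluation

**Lemma 4** *Let $(P,J)$ be a position and let $Z\notin P$. If every successor is $w$-admissible, then $(P,J)$ is $\ell$-admissible for some $\ell$ with*
$$H(P,\ell)\le H(P',w)+\log\rho .$$

Proof.

Renormalise so that $w=1$, and take $\ell$ as in (9). The symbols $E,F,L,g,p,q$ refer to $(P,J)$. We may assume $L>1$. By Lemma 3(1), $X\le C\ell$ and $2X\le\rho\ell$.

Call a piece *short* if its length is at most 1, and *long* otherwise. The short inner pieces have total length at most $S$. By (A1), every point of a long piece is within distance $X$ of the best point of that piece. We make three remarks.

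- **(R1)** If $L\le\rho\ell$ and $p,q\le C\ell$, then $(P,J)$ is $\ell$-admissible. This is because $\rho<V$ and $C<X$.
- **(R2)** If all pieces are short and $\Delta\le(2-L)_+$, then $L\le\ell$. Indeed, if $L\ge2$, then $\Delta=0$ and $L\le2+S\le\ell$. If $L<2$, then $\ell\ge\rho-\Delta\ge L$.
- **(R3)** Let $e=(Z+y)/2$ be a cut. If $y$ is not the right neighbour $z$ of $Z$, then $\delta_+\ge r-e$. Indeed, $(z+y)/2=e+\delta_+$ is a midpoint of two distinct points of $P$, and so lies outside $J$. Likewise, $\delta_-\ge e-l$ if $y$ is not the left neighbour of $Z$.

**Case a: $Z$ is better than $E$ throughout $J$.**

There is no cut. The only successor has best point $Z$, second best point $E$ and leading gap $h=|Z-E|/2$. By reflection, assume $Z>E$. Then $(E+Z)/2\le l$. If $Z$ has a right neighbour $z$, then $(E+z)/2\ge r$. Thus $\delta_+\ge L>1$, and $\ell_0=\sigma(h)$.

If $h>\rho/2$, then (A2) for the successor gives $L\le\rho=\ell_0\le\ell$. Otherwise, by (6),
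$$r-E=2h+(r-Z)\le2h+X\le X\ell .$$
Since $E<l$, this proves (A1). Also $L\le2X\le\rho\ell\le V\ell$. If $(P,J)$ is anchored, then $p>0$, so $q\le0$ because $E\notin J$. Hence (A2) and (A3) hold.

**Case b: $E$ is better than $Z$ throughout $J$.**

Here $E$ is the best point of every piece. If there is no cut, then $J\subset[E-X,E+X]$ and (R1) applies.

Suppose there are cuts, the first being $e_1$ and the last $e_2$. No cut is the midpoint of $Z$ and one of its neighbours, since $Z$ is a nearest point of $P'$ to such a midpoint. By (R3),
$$\delta_+\ge r-e_1,\qquad\delta_-\ge e_2-l. \tag{11}$$
If all pieces are short, (11) gives $\delta_\pm\ge L-1$ and $\delta_-+\delta_+\ge L$. Then $\Delta\le(2-L)_+$ by (8), and (R2) applies. So assume that some piece is long.

Suppose first that $\Delta>0$. One of $\delta_\pm$ is less than 1, say $\delta_-$. By (11), only the last piece can be long, and therefore $\delta_+>1$ and $\delta_-=1-\Delta$. Consequently
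$$J\subset[E-X-(1-\Delta),\ E+X].$$
By Lemma 3(1), (R1) applies.

Suppose next that $\Delta=0$. On either side of $[E-X,E+X]$, the part of $J$ that protrudes is covered by short pieces, at most one of which is not inner. Thus $p,q\le X+1+S\le C\ell$. By Lemma 3(2) and $\rho\kappa(\rho-1)>1$,
$$\rho\ell\ge5.28+S+\rho\kappa\sum_{\delta>1}(\rho-\delta)_+ . \tag{12}$$
There are three possibilities.

- If the first or last piece is long, then $L\le2X+1+S<4.54+S$.
- If exactly one piece is long, then Lemma 2(1) gives $L\le X+\rho/2+2+S<4.92+S$.
- Otherwise there are at least two long inner pieces, and one of them has length at most $X$. The last term in (12) is then at least $\rho\kappa(\rho-X)>0.48$, while $L\le2X+2+S<5.54+S$.

In each case $L\le\rho\ell$, and (R1) applies.

**Preparation for the remaining cases.**

It remains to treat the situation where $m=(E+Z)/2$ belongs to $J$. By reflection, assume $Z>E$. The points $E$ and $Z$ are consecutive in $P'$. Put $h=(Z-E)/2=\delta_-$.

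To the right of $m$ the point $Z$ is best, so $m$ is the last cut. To the left of $m$ the point $E$ is best. Let $M$ and $R$ be the lengths of the pieces immediately to the left and right of $m$. We call the corresponding positions the *left* and *right successors*.

Both are anchored, with leading gap $h$. In particular, both pieces are short if $h>X$. The rear gap of the left successor is $\delta_+$. The rear gap of the right successor is the gap $\gamma$ to the left of $E$, possibly infinite.

All cuts come from points $y\le E$. Writing $e_1$ for the first cut, we obtain from (R3)
$$\delta_+\ge r-e_1\ge R. \tag{13}$$
If $h>X$ and all pieces are short, then $\Delta=(1-\delta_+)_+\le(2-L)_+$, and (R2) finishes the proof. We exclude this possibility below.

When $h\le X$, we have
$$\delta_+\ge1\ \Longrightarrow\ \ell_0=\sigma(h)\ \text{ and }\ h+R\le X\ell_0, \tag{14}$$
$$\delta_+<1\ \Longrightarrow\ h+R\le C\ell\ \text{ and }\ M+R\le\rho\ell. \tag{15}$$
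Here (14) follows from Lemma 2(2). For (15), note that $R\le\delta_+\le1+(1-h)_+-\Delta$ by (8) and (13). This gives $h+R\le X+1-\Delta$. With Lemma 2(1) it also gives $M+R\le X+\rho/2+1-\Delta$. Now apply Lemma 3(1).

**Case c: $m$ is the only cut.**

Here $L=M+R$, and $h\le X$ by the exclusion above. By (14) and (15), $r-E=h+R\le X\ell$. Admissibility of the left successor gives $E-l=M-h\le X\le C\ell$. Thus (A1) holds.

We claim that $L\le\rho\ell$. By (15), we may assume $\delta_+\ge1$. The left successor is then 1-regular, so $M\le\rho\sigma(h)/2$. The same bound holds for $R$ if $\gamma\ge1$, by Lemma 2(3). It also holds if $h>\rho/2$, because then $R\le\rho<V=\rho\sigma(h)/2$.

In the remaining case, $\gamma<1$ and $h\le\rho/2$. The midpoint $E-\gamma$ is at most $l$, so $M\le h+1$. Also $R\le h+X$. By (6), $L\le2h+1+X\le\rho\sigma(h)$. This proves the claim, and with it (A2) and $L\le V\ell$.

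If $(P,J)$ is anchored, then $F>E$, since otherwise $(F+Z)/2=l+h$ would be a second cut. Hence $q=E-l\le C\ell$, and (A3) holds.

**Case d: $m$ is one of at least two cuts.**

The cut preceding $m$ is $(y+Z)/2$, where $y$ is the left neighbour of $E$. At that cut, $y$ and $Z$ are equidistant, and every point of $P$ other than $y$ and $E$ is farther away. Therefore $y=F$, and
$$M=\gamma=g,\qquad q=h+R,\qquad \delta_+\ge g+R .$$

*Subcase $g\le1$.* Condition (A2) holds, and $p\le1$. It suffices to prove
$$q\le\max\{C\ell,\ X\ell-0.3g\}. \tag{16}$$
Indeed, (16) gives (A1), and it gives $L\le1+X\ell\le V\ell$ because $(V-X)C>1$.

If $h\le X$ and $\delta_+<1$, then (16) follows from (15). If $h\le X$ and $\delta_+\ge1$, then $q\le X\ell_0$ by (14). Since $S\ge g$, Lemma 3(2) gives
$$X\ell\ge X\ell_0+X\kappa(C-1)g\ge q+0.3g,$$
as required.

If $h>X$, then $\Delta=(1-\delta_+)_+$, and some piece to the left of $m$ is long. Let $e$ be the right endpoint of the last long piece. Then $e\le E+X$ and $r-e\le\min\{1+S,\delta_+\}$. If $\Delta=0$, we get $q\le X+1+S\le C\ell$. If $\Delta>0$, we get $q\le X+1-\Delta\le C\ell$. This proves (16).

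*Subcase $g>1$.* The piece immediately to the left of $m$ is long, so $h\le X$. Both $\delta_+$ and $\gamma$ exceed 1, so the left and right successors are 1-regular. By (14) and Lemma 2(3),
$$p\le g\le\rho\sigma(h)/2\le\rho\ell/2,\qquad q\le X\sigma(h)\le X\ell .$$
Thus (A1) and (A2) hold. To check (A3), assume that $(P,J)$ is $\ell$-regular. Then $L=g+h+R$.

If $h\le1$, Lemma 2(4) gives $q=h+R\le C\sigma(h)\le C\ell$ and
$$L=\tfrac12(h+2M)+\tfrac12(h+2R)\le V\sigma(h)\le V\ell .$$

If $h>1$, then $\Delta=0$. The rear gap of $(P,J)$ is at least $\ell\ge\rho>h$, so no cut precedes $(F+Z)/2=l+h$. The first piece is therefore $(l,l+h)$, and it is long. By (A1) for that piece, $g=E-l\le X$. Lemma 3(4) now gives $\ell\ge2.6$. Since $\rho<2.3$,
$$q\le\rho X\le2.6X-0.3X\le X\ell-0.3g,\qquad L\le X+\rho X<\rho V\le V\ell .$$
This proves (A3) and completes the last case. ■

## 4 Finite sample behaviour

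Consider all algorithms that use $N$ evaluations and report an interval containing $x^*$ for every symmetric $f$. They may use the numerical values of $f$ in any way. Let $L_N^*$ be the infimum, over these algorithms, of the supremum of $L_N$ over symmetric $f$.

**Theorem 1** *For every $N\ge0$,*
$$L_0\,\rho^{-N}\ \le\ L_N^*\ \le\ \frac{\rho^2}{2}\,L_0\,\rho^{-N}.$$
*The algorithm R4 satisfies the upper bound for all $N$ simultaneously. The lower bound remains valid if evaluations outside $[A,B]$ are allowed.*

Proof.

The upper bound is Lemma 1 with $\varepsilon=0$.

For the lower bound, define the potential
$$U(P,J)=\inf\{H(P,w):\ (P,J)\text{ is }w\text{-admissible}\}.$$
It is finite, since admissibility forces $w\ge|J|/(2X)$. Every position is $|J|$-admissible, so
$$U(P,J)\le\log|J|. \tag{17}$$
Given $Z\notin P$, choose for each successor an admissible scale that nearly attains its infimum. All successors are admissible at the largest of these scales. Lemma 4 therefore gives
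$$\max_iU(P',J_i)\ \ge\ U(P,J)-\log\rho. \tag{18}$$

Start with $J_0=(A,B)$ and two auxiliary points, $P_0=\{A-6L_0,\ A-2L_0\}$. Here $q=3L_0$, so $w$-admissibility implies $w\ge L_0$. The only gap is $2L_0$, and $\kappa<\log2$. Hence $H(P_0,w)\ge\log L_0$ for all $w\ge L_0$, and $U(P_0,J_0)\ge\log L_0$.

We answer the queries of the algorithm while maintaining a position $(P,J)$ and positive values $v(y)$, $y\in P$. These values are ordered in the same way as the distances from any $x\in J$. If a point of $P$ is queried, we return its assigned value. If a new point $Z$ is queried, we pass to a successor of largest potential, and return a positive value $v(Z)$ having the corresponding rank.

By (17) and (18), the position $(P,J)$ reached after $N$ queries satisfies
$$|J|\ge L_0\rho^{-N}.$$
For each $x^*\in J\setminus P$ there is a strictly increasing $\varphi$ with $\varphi(0)=0$ and $\varphi(|y-x^*|)=v(y)$ for all $y\in P$. The function $\varphi(|x-x^*|)$ produces exactly the answers given. The reported closed interval must therefore contain $J$. ■

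**Corollary 1** *For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least number of evaluations that guarantees $L_N\le\varepsilon L_0$ for all symmetric functions. Then*
$$\log_\rho(1/\varepsilon)\ \le\ N(\varepsilon)\ \le\ \big\lceil\log_\rho(1/\varepsilon)+1.17\big\rceil .$$

For example, $N(10^{-6})$ is 17 or 18.

## 5 Asymptotic behaviour

### 5.1 Functions that are not exactly symmetric

The intervals of R4 rely on symmetry, whereas those of GS and GS4 are valid for every uniextremal function. We now restore this property without changing the rate. Combining a fast method with a Golden-Section safeguard is a classical idea, see [2].

**Theorem 2** *There is an ordinal algorithm, using only points of $[A,B]$ and at most two comparisons per evaluation, with the following properties.*

1. *For every uniextremal $f$, all reported intervals contain $x^*$, and*
$$\limsup_{N\to\infty}\frac1N\log L_N\le\log\lambda .$$
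2. *For every locally symmetric $f$,*
$$\limsup_{N\to\infty}\frac1N\log L_N\le-\log\rho .$$

*The second bound holds uniformly over the symmetric functions.*

Proof.

The algorithm maintains and reports an interval $I$ containing $x^*$. For $k\ge14$, a *$k$-block* consists of the following operations.

- Run R4 on $I$ for $k$ evaluations. Let $z$ be the centre of the resulting interval, and put $d=4V\rho^{-k}|I|$.
- Evaluate $f$ at $z$ and at those of the points $z\pm d$ that lie in $I$.
- The block *succeeds* if $f(z)$ is smaller than the value at each of these latter points. In that case replace $I$ by $I\cap[z-d,z+d]$. Otherwise leave $I$ unchanged.

Uniextremality alone ensures that $I$ still contains $x^*$. A block costs at most $k+3$ evaluations, and a success multiplies $|I|$ by at most $8V\rho^{-k}\le\rho^{4-k}$. A successful block thus decreases $\log|I|$ by at least
$$r_k=\frac{k-4}{k+3}\,\log\rho$$
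per evaluation. The numbers $r_k$ increase to $\log\rho$, and $r_{14}>-\log\lambda$.

If (4) holds on $I$ with $\varepsilon=d/8$, the block succeeds. Indeed, Lemma 1 gives $|x^*-z|\le d/4<d/2-\varepsilon$, and (4) then determines both final comparisons. In particular, every block succeeds when $f$ is symmetric.

If $f$ is locally symmetric and $\eta>0$, then (4) holds with $\varepsilon=\eta|I|$ on every sufficiently short $I$ containing $x^*$. To see this, let $x<y$ be points of $I$ with $x^*>(x+y)/2+\eta|I|$. If $x^*\ge y$, then $f(x)>f(y)$ by uniextremality. Otherwise
$$|x-x^*|-|y-x^*|>2\eta|I|\ge\eta|y-x^*|,$$
and (1) applies. The other implication in (4) follows by reflection. Consequently, for each fixed $K\ge14$, every $K$-block succeeds once $I$ is short enough.

We arrange the blocks in rounds $j=1,2,\dots$. Round $j$ starts with $k=14+j$ and performs blocks until it has used at least $j^3$ evaluations. After each failure, $k$ is decreased by one. If $k$ reaches 13, the round ends instead with a fresh run of GS on $I$, using $j^3$ evaluations. This run multiplies $|I|$ by $\lambda^{j^3-1}$.

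The number $n_j$ of evaluations in round $j$ satisfies $j^3\le n_j=O(j^3)$. The failed blocks of that round cost at most $(j+1)(j+17)$ evaluations. For every uniextremal $f$, round $j$ therefore decreases $\log|I|$ by at least $(n_j-O(j^2))|\log\lambda|$. The first $j$ rounds use at least $j^4/4$ evaluations, while the accumulated losses and the length of the next round are $O(j^3)$. This proves part 1, and shows that $|I|\to0$.

Now let $f$ be locally symmetric, and fix $K\ge14$. In all sufficiently late rounds, $k$ starts above $K$ and no $K$-block fails. Hence $k$ never falls below $K$, and the round decreases $\log|I|$ by at least $(n_j-O(j^2))r_K$. It follows that $\limsup N^{-1}\log L_N\le-r_K$. Letting $K\to\infty$ proves part 2. For symmetric functions no block fails, so the estimates do not depend on $f$. ■

If $N\ge17$ is fixed in advance, a single $(N-3)$-block suffices for symmetric functions. Its interval is valid for every uniextremal $f$, and has length at most $L_0\rho^{7-N}$ when $f$ is symmetric.

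### 5.2 Optimality on a fixed parabola

In Theorem 1 the unfavourable function may depend on $N$. For ordinal algorithms, a fixed parabola already prevents a better asymptotic rate.

**Theorem 3** *Consider an ordinal algorithm whose intervals contain $x^*$ for every function $f(x)=(x-x^*)^2$, $x^*\in[A,B]$. For all $x^*$ in a residual, hence dense, subset of $[A,B]$,*
$$\limsup_{N\to\infty}\frac1N\log L_N(x^*)\ \ge\ -\log\rho .$$

Proof.

Let $I\subset[A,B]$ be a non-empty open interval. Apply the construction in the proof of Theorem 1 with $I$ in place of $(A,B)$. It gives an open interval $J\subset I$ with $|J|\ge|I|\rho^{-N}$. All parabolas with $x^*\in J$ order the test points in the same way as the assigned values. They therefore produce the same first $N$ steps, and $L_N(x^*)\ge|J|$ for all $x^*\in J$.

Let $O_k$ be the interior of the set of $x^*$ such that $L_N(x^*)\ge\rho^{-N}/N$ for some $N\ge k$. Taking $N\ge\max\{k,1/|I|\}$ above shows that $O_k$ meets $I$. Thus each $O_k$ is open and dense. By Baire's theorem their intersection is dense, and the assertion holds at each of its points. ■

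## 6 Discussion and conclusions

Table 2 compares the worst-case log-rates on symmetric functions. The three algorithms listed all report intervals that are valid for every uniextremal function.

| | $\lim N^{-1}\log\sup_f L_N$ |
|---|---|
| GS | $-0.48121$ |
| GS4 with initial expansion [5] | $-0.51773$ |
| Lower bound for second-order algorithms [5] | $-0.69315$ |
| Safeguarded R4 (Theorem 2) | $-0.83263$ |
| Lower bound for all deterministic algorithms (Theorem 1) | $-0.83263$ |

Table 2: Asymptotic worst-case performance on symmetric functions.

There is no conflict with the bound $-\log2$ of [5], because R4 retains two points and is not a second-order algorithm in the sense used there. Theorems 2 and 3 show that $1/\rho$ is also the best asymptotic rate that an ordinal algorithm can guarantee on smooth uniextremal functions with a non-degenerate minimum. Asymptotically, this rate saves about 42% of the evaluations needed by GS. The word "ordinal" is essential here, since interpolation of numerical values converges superlinearly on such functions [2].

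Theorem 1 confines $\rho^NL_N^*/L_0$ to $[1,2.644]$ but does not determine it. For $x^*$ uniformly distributed and $f$ symmetric, Theorem 2 bounds the upper limits of $N^{-1}\mathrm E\log L_N$ and $N^{-1}\log\mathrm EL_N$ by $-\log\rho$. We do not claim that this value is optimal for these two average criteria, or for randomised algorithms.
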